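\documentclass[11pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=400pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ha}{\hat{\mathbf{a}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\spn}{span}

\title[Universal Spatiotemporal Sampling Sets]{A Short Proof of the Full Spark Characterization of Universal Spatiotemporal Sampling Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tang proved that $L$ sensors on $\Z_d$ recover every signal, under every circular convolution whose largest eigenvalue multiplicity is $L$, exactly when the corresponding rows of the Fourier matrix have full spark. Tang also proved a periodic version, for sensors on $L$ cosets of the subgroup of index $m$. We give short, self-contained proofs of both theorems. For each frequency we write down one product which lies in the Fourier image of the span of the sampling vectors and is nonzero at that frequency only. In the periodic case the product uses $m-L+1$ sampling times instead of $m$, and this number cannot be lowered in general when $m<d$. The argument extends to finite abelian groups. On $\Z_d\times\Z_d$ with $d$ odd, it reproves three of Tang's four constructions for symmetric kernels and replaces the remaining one, which is incorrect.
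\end{abstract}

\maketitle

\section{Introduction}

Signals in this paper are elements of $\ell^2(I)$, where $I$ is a finite abelian group, and $\be_i$ is the unit mass at $i\in I$. Since the dimension is finite, a finite family is a frame for $\ell^2(I)$ precisely when it spans $\ell^2(I)$.

\begin{definition}
The circular convolution operator with kernel $\mathbf a\in\ell^2(I)$ is given by $(\bA\mathbf f)(j)=\sum_{i\in I}\mathbf a(i)\mathbf f(j-i)$. For $\Omega\subset I$ and an integer $l\ge0$, put
\[
Y_l=\{\bA^t\be_i:\ i\in\Omega,\ 0\le t\le l\}.
\]
We call $\Omega$ admissible for $\bA$ if $Y_l$ is a frame for some $l$.
\end{definition}

\begin{problem}\label{prob}
Given a class of convolution operators, find the smallest sets $\Omega$ that are admissible for all of them, together with a value of $l$ that suffices.
\end{problem}

The inner products of $\mathbf f$ with $Y_l$ are the readings, at times $0,\dots,l$, of sensors placed on $\Omega$ while $\mathbf f$ evolves under $\bA^*$. So Problem \ref{prob} asks for one sensor layout that determines the initial state for a whole class of evolutions. The main theorem of Tang \cite[Theorem 2.4]{T} solves it on $\Z_d$ for the class with a prescribed largest eigenvalue multiplicity. Its companion \cite[Theorem 2.12]{T} treats periodic layouts.

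\subsection{Contribution}
We prove both theorems in full, using only the convolution theorem, the invertibility of the Fourier transform and the notion of rank. Full spark gives a function $q$ that separates a frequency $k$ from the other frequencies with the same eigenvalue. All remaining frequencies are removed by multiplying $q$ by linear factors. A factor $\ha-\lambda$ costs one time step. If $\Omega$ has period $m$, the factors coming from the shift by $m$ cost no time.

No intermediate frame criterion is needed, and neither are orthogonal complements, annihilating polynomials, Vandermonde systems or Poisson summation. Counting the factors also improves the periodic theorem from $l=m-1$ to $l=m-L$.

\subsection{Related Work}
The proof of \cite[Theorem 2.4]{T} rests on a criterion of Aldroubi, Cabrelli, Molter and Tang \cite[Theorem 2.2]{ACMT}, which tests a family of iterates on each eigenspace; see also \cite[Section 4]{CMPP} and the survey \cite{ACKM}. There one takes a vector orthogonal to the iterates, extends the orthogonality to higher powers by means of annihilators, splits the vector into spectral components and inverts a Vandermonde matrix. The resulting condition is then translated into one on Fourier minors. Through the link with observability \cite{DMM}, one can use the test of Hautus \cite{H} instead. That route uses the minimal polynomial to show that the orthogonal complement of the iterates is invariant under $\bA^*$, and then finds an eigenvector in it.

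The periodic theorem has a separate and longer proof in \cite{T}. Following \cite{ADK}, it applies Poisson summation and then studies intersections of kernels of modulated Vandermonde matrices. The later extension of its lower bound to $\ell^2(\Z)$ in \cite[Theorem 4.1]{HNTX} is proved in the same way.

Our ingredients are classical. The product of the factors $\ha-\lambda$ in \eqref{prod1} is, up to a constant, the Lagrange--Sylvester formula for a spectral projection. The closest use of it that we know in this subject is by Aguilera, Cabrelli, Carbajal and Paternostro \cite{ACCP}, who estimate frame bounds with Lagrange polynomials. The number $m-L+1$ agrees with the standard bound on the controllability index of a system with $m$ states and $L$ independent inputs \cite[Section 6.2]{C}. What we add is the observation that a single product handles the sensors, the period and the number of time steps together, and so replaces each of the arguments above. The saving is largest for the periodic theorem.

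Deciding which rows of the Fourier matrix have full spark is a different question, for which we refer to \cite{ACM,OSW}. None of the results cited in this subsection is used in our proofs.

\subsection{Preliminaries and Notation}
Let $\omega_d=e^{-2\pi\sqrt{-1}/d}$ and $\chi_i(x)=\omega_d^{ix}$ for $i,x\in\Z_d$. The Fourier transform is $\hat{\mathbf f}=\sum_i\mathbf f(i)\chi_i$, and it turns $\bA$ into pointwise multiplication by $\ha$. The eigenvalues of $\bA$ are therefore the values of $\ha$, and their multiplicities are the sizes of the level sets of $\ha$. As in \cite{T}, $N_\bA$ is the number of distinct eigenvalues, and $\cA_L$ is the class of convolution operators whose largest multiplicity is $L$.

The transform of $\bA^t\be_i$ is $\ha^t\chi_i$, with the convention $\ha^0=1$. Put
\[
V=\spn\{\chi_i:i\in\Omega\},\qquad
E_l=\spn\{\ha^t\chi_i:\ i\in\Omega,\ 0\le t\le l\}.
\]
Then $Y_l$ is a frame if and only if $E_l$ contains every function on $\Z_d$.

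Let $\bF_d$ be the matrix with rows $\chi_i/\sqrt d$, and let $(\bF_d)_\Omega$ consist of the rows indexed by $\Omega$. Its row space is $V$.

\begin{definition}
An $L\times n$ matrix with $L\le n$ is full spark if all its $L\times L$ submatrices are invertible. In other words, arbitrary values in any $L$ positions are attained by some vector of its row space.
\end{definition}

\subsection{Organization}
Section \ref{one} contains the complete proofs of the two theorems on $\Z_d$. Sections \ref{two} and \ref{general} apply the same products to $\Z_d\times\Z_d$ and to finite abelian groups. Section \ref{end} comments on reconstruction.

\section{Single Variable Case $I=\Z_d$}\label{one}

We begin with the main theorem.

\begin{theorem}[{\cite[Theorem 2.4]{T}}]\label{main}
Let $\Omega\subset\Z_d$ have $L\ge1$ elements. The family $Y_{N_\bA-1}$ is a frame for $\ell^2(\Z_d)$ for every $\bA\in\cA_L$ if and only if $(\bF_d)_\Omega$ is full spark.
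\end{theorem}

\begin{proof}
Assume full spark, and fix $\bA\in\cA_L$ and $k\in\Z_d$. The level set of $\ha$ through $k$ has at most $L$ points, so some $q\in V$ equals $1$ at $k$ and $0$ on the rest of that level set. The product
\begin{equation}\label{prod1}
q\prod_{\lambda\in\ha(\Z_d)\setminus\{\ha(k)\}}(\ha-\lambda)
\end{equation}
is nonzero at $k$ and zero elsewhere. It has $N_\bA-1$ factors $\ha-\lambda$, so it lies in $E_{N_\bA-1}$. As $k$ is arbitrary, $E_{N_\bA-1}$ contains every function.

Conversely, given $S\subset\Z_d$ with $|S|=L$, let $\ha$ vanish on $S$ and take distinct nonzero values elsewhere. Then $\bA\in\cA_L$, so the functions $\ha^t\chi_i$, $i\in\Omega$, span all functions. Those with $t\ge1$ vanish on $S$. Hence $V$ alone attains arbitrary values on $S$.
\end{proof}

Now let $d=mJ$. For $1\le L\le m$, let $\cB_L$ be the class of convolution operators for which the largest intersection of a level set of $\ha$ with a coset of $J\Z_d$ has exactly $L$ points. This is the class $\cB_L$ of \cite{T}. Taking $l=m-1$ below gives \cite[Theorem 2.12]{T}. Taking $m=d$ in part (1) shows that no set with fewer than $L$ elements is admissible for an operator in $\cA_L$, so the sets in Theorem \ref{main} are minimal.

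\begin{theorem}\label{periodic}
Let $d=mJ$, $1\le L\le m$, $W\subset\{0,\dots,m-1\}$ and $\Omega=W+m\Z_d$.
\begin{enumerate}
\item If $\Omega$ is admissible for some $\bA\in\cB_L$, then $|W|\ge L$.
\item Let $|W|=L$ and $l\ge m-L$. The family $Y_l$ is a frame for $\ell^2(\Z_d)$ for every $\bA\in\cB_L$ if and only if $(\bF_m)_W$ is full spark.
\end{enumerate}
\end{theorem}

\begin{proof}
Index a coset $C=k+J\Z_d$ by $s\in\Z_m$. Since
\begin{equation}\label{coset}
\chi_{r+mj}(k+Js)=\chi_{r+mj}(k)\,\omega_m^{rs},
\end{equation}
the restriction of $V$ to $C$ is the row space of $(\bF_m)_W$.

(1) Let $S$ consist of $L$ points of one coset at which $\ha$ has a common value. On $S$, each $\ha^t\chi_i$ is a multiple of $\chi_i$. So if $\Omega$ is admissible, $V$ attains arbitrary values on $S$. The corresponding $L$ columns of $(\bF_m)_W$ are then independent, and $|W|\ge L$.

(2) For any $L$-element set $S\subset J\Z_d$, the operator used for the converse in Theorem \ref{main} lies in $\cB_L$. Applying the proof of (1) to it shows that full spark is necessary.

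Now assume full spark. Fix $\bA\in\cB_L$ and $k\in\Z_d$, and let $C=k+J\Z_d$. Choose an $L$-element set $S\subset C$ containing all $x\in C$ with $\ha(x)=\ha(k)$. Choose $q\in V$ equal to $1$ at $k$ and $0$ on $S\setminus\{k\}$. Consider
\begin{equation}\label{prod2}
q\ \cdot\ \prod_{j=1}^{J-1}\bigl(\chi_m-\chi_m(k+j)\bigr)\ \cdot\prod_{x\in C\setminus S}\bigl(\ha-\ha(x)\bigr).
\end{equation}
Here $\chi_m(x)=\omega_J^x$. So the three parts vanish on $S\setminus\{k\}$, outside $C$, and on $C\setminus S$ respectively, and none vanishes at $k$. Since $\Omega+m=\Omega$, we have $\chi_mV=V$, so the product of the first two parts lies in $V$. The third part has degree $m-L$ in $\ha$. Thus $E_l$ contains a function that is nonzero at $k$ only, for every $k$.
\end{proof}

\begin{remark}
If $J\ge2$ and $W=\{0,\dots,L-1\}$, then $(\bF_m)_W$ is a full spark Vandermonde matrix and the bound $l\ge m-L$ is sharp. Indeed, let $\ha=0$ at $L$ points of $1+J\Z_d$ and $\ha=\chi_1$ elsewhere, so that $\bA\in\cB_L$. On $J\Z_d$ the generators of $E_l$ are the functions $s\mapsto\omega_m^{ns}$ with $0\le n\le L-1+l$. They can span a space of dimension $m$ only if $L+l\ge m$.
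\end{remark}

\section{Two Variable Case $I=\Z_d\times\Z_d$}\label{two}

Let $d\ge3$ be odd, and represent frequencies $(s,p)$ by integers with $|s|,|p|\le(d-1)/2$. Put $u(s,p)=\omega_d^s$ and $v(s,p)=\omega_d^p$. The spaces $V$ and $E_l$ are defined as before, with $\chi_{(i,j)}=u^iv^j$. We consider the four symmetry types of \cite[Theorem 3.5]{T}, each described by the level sets used in the proof given there. Parts (1), (2) and (4) below are Tang's. The set in part (3) differs from the one in \cite{T}.

\begin{theorem}\label{sym}
Let $d\ge3$ be odd, let $\alpha,\beta$ be coprime to $d$, and let $z\in\Z_d\times\Z_d$. Then $Y_{N_\bA-1}$ is a frame for $\ell^2(\Z_d\times\Z_d)$ in each of the following cases.
\begin{enumerate}
\item The level sets of $\ha$ are the squares $\max(|s|,|p|)=n$, and $\Omega=(\{0,1\}\times\Z_d)\cup(\Z_d\times\{0,1\})$.
\item The level sets are the sets $\{(\pm s,\pm p)\}$, and $\Omega=z+\{0,\alpha\}\times\{0,\beta\}$.
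\item The level sets are the sets $\{\pm(s,p),\pm(p,s)\}$, and $\Omega$ consists of $(0,0)$, $(1,1)$, $(1,-1)$ and $(2,0)$.
\item The level sets are the sets $\{(\pm s,\pm p),(\pm p,\pm s)\}$, and $\Omega$ is $z+\{0,\alpha\}\times\{0,\beta,2\beta,3\beta\}$ or its image under exchange of the coordinates.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k=(s,p)$. As in \eqref{prod1}, it suffices to find $q\in V$ that is nonzero at $k$ and zero on the rest of the level set of $k$. For a character $\chi$, put $R_\chi=\chi-\chi(k)^{-1}$ if $\chi(k)\ne1$, and $R_\chi=1$ otherwise. As $d$ is odd, $R_\chi(k)\ne0$. Moreover $R_\chi(k')=0$ whenever $\chi(k')=\chi(k)^{-1}\ne\chi(k)$.

(1) If $|p|<n$, the square meets the row of $k$ only at $(\pm s,p)$, and we take $q=R_u\prod_{p'\in\Z_d\setminus\{p\}}(v-\omega_d^{p'})$. The case $|s|<n$ is symmetric. If $k$ is a corner, $R_uR_v$ vanishes at the other corners. Subtracting multiples of the functions just constructed for the non-corner points makes it vanish at those points too.

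(2) Take $q=\chi_zR_{u^\alpha}R_{v^\beta}$.

(3) The pair $(s+p,s-p)$ determines $(s,p)$, and its entries change only by signs along the level set. Take $q=R_{uv}R_{u/v}$.

(4) The level set lies in the rows $\pm s,\pm p$ and meets the row of $k$ only at $(\pm s,p)$. Take $q=\chi_zR_{u^\alpha}\prod_{p'}(v^\beta-\omega_d^{\beta p'})$, where $p'$ runs over the at most three elements of $\{\pm s,\pm p\}\setminus\{p\}$. The other choice of $\Omega$ is symmetric.
\end{proof}

\begin{remark}
In case (3), \cite[Theorem 3.5(3)]{T} proposes four sensors on a coordinate axis. No subset of an axis is admissible. If $\Omega\subset\Z_d\times\{0\}$, every generator $\ha^tu^i$ of $E_l$ takes equal values at $(0,1)$ and $(0,-1)$. For the other axis, use $(1,0)$ and $(-1,0)$.
\end{remark}

\section{General Case}\label{general}

For a finite abelian group $I$, the frequencies are the characters $\gamma\in\hat I$, and we set $\chi_i(\gamma)=\overline{\gamma(i)}$. If $H\subset I$ is a subgroup of index $m$, the characters trivial on $H$ form a group $H^\perp$ of order $m$.

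\begin{theorem}
Let $W\subset I$ consist of $L\ge1$ elements in distinct cosets of $H$, and let $\Omega=W+H$. The following are equivalent.
\begin{enumerate}
\item The $L\times m$ matrix $(\chi_r(\gamma))_{r\in W,\,\gamma\in H^\perp}$ is full spark.
\item The family $Y_{\min(N_\bA-1,\,m-L)}$ is a frame for $\ell^2(I)$ whenever the largest intersection of a level set of $\ha$ with a coset of $H^\perp$ has $L$ points.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\in\hat I$, $h\in H$ and $\gamma\in H^\perp$ we have $\chi_{r+h}(k\gamma)=\chi_{r+h}(k)\chi_r(\gamma)$. This replaces \eqref{coset}, and (2) implies (1) exactly as in Theorem \ref{periodic}.

Assume (1), put $C=kH^\perp$, and choose $S$ and $q$ as for \eqref{prod2}. For each $x\notin C$ pick $h_x\in H$ with $\chi_{h_x}(x)\ne\chi_{h_x}(k)$. Then
\[
q\ \prod_{x\notin C}\bigl(\chi_{h_x}-\chi_{h_x}(x)\bigr)\prod_{\lambda\in\ha(C\setminus S)}(\ha-\lambda)
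\]
is nonzero at $k$ only. Multiplication by $\chi_{h_x}$ preserves $V$, and the last product has at most $\min(N_\bA-1,m-L)$ factors. This proves (2).
\end{proof}

\section{Concluding Remarks}\label{end}

The proofs also give a reconstruction formula. Under the full spark hypothesis, divide \eqref{prod1} or \eqref{prod2} by its value at $k$ and expand the result as $\sum_{i,t}c_{i,t}\,\ha^t\chi_i$. By Parseval's identity,
\[
\hat{\mathbf f}(k)=d\sum_{i,t}\overline{c_{i,t}}\,\langle\mathbf f,\bA^t\be_i\rangle
\qquad\text{for all }\mathbf f\in\ell^2(\Z_d).
\]
For each frequency, the only linear system to be solved is the $L\times L$ system that defines $q$. We have not estimated the size of the coefficients, which governs the sensitivity of this formula to noise.

\end{document}
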